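\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\rv}[1]{\mathsf{#1}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}
\title{The Rate--Leakage Region of the Two-User MIMO Gaussian Broadcast Channel with State Masking Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter sends private messages over a two-user multiple-input multiple-output (MIMO) Gaussian broadcast channel with independent additive Gaussian states. It knows the states noncausally and must limit what each receiver learns about them. We prove that the rate--leakage region is uncomputable: no algorithm that is given the number of antennas and the rational covariance matrices can decide membership in the region or approximate it. This holds even when only one receiver has a message and the leakage rate to the other must be zero. The number of antennas in the hard instances is unbounded. The proof rests on a new extremal inequality, which extracts a subspace from any nearly optimal code, and on the theorem $\mathrm{MIP}^*=\mathrm{RE}$. We also find the zero-leakage capacity in closed form when the masked receiver has a strictly smaller noise covariance and the power suffices to cancel its state. This gives a scalar counterexample to a published characterization of the region.
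\end{abstract}

\section{Introduction}

This paper concerns the transmission of two private messages over a MIMO Gaussian broadcast channel (BC) whose additive states are known in advance to the encoder and are to be hidden from the receivers. Leakage is measured by the normalized mutual information between the state sequences and each output sequence. The model is that of Dikshtein, Somekh-Baruch and Shamai \cite{DSS}. In their motivating example, the state is the signal that a base station sends to other sectors of its cell.

The capacity of a single-user channel with noncausal state information was found by Gel'fand and Pinsker \cite{GP}. Costa \cite{Costa} showed that dirty paper coding (DPC) removes the effect of an additive Gaussian state. Weingarten, Steinberg and Shamai \cite{WSS} proved that DPC attains the private-message capacity region of the MIMO Gaussian BC, and Geng and Nair \cite{GN} added a common message for two receivers. Known additive states do not reduce the private rates \cite{SS}. Without masking, the present problem is therefore solved.

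State masking was introduced by Merhav and Shamai \cite{MS}, who solved the single-user case. In the Gaussian setting their encoder cancels part of the state linearly and applies DPC with the remaining power. The same scheme was claimed to be optimal for the scalar BC in \cite{DS} and for the MIMO BC in \cite[Theorem 1]{DSS}. However, the leakage estimate \cite[(7)]{DS} treats the channel from the state and one user's codeword to that user's output as memoryless. It need not be, because the other user's signal is drawn from a codebook. Theorem \ref{thm:degraded} below shows that the claimed region is too large, already for one antenna.

Uncomputable Gaussian capacities were recently obtained by Wydaeghe \cite{Wyd} for interference channels with many users and for networks with many relays. He observed that subspaces of a block of channel uses can represent strategies for a nonlocal game, so that the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright and Yuen \cite{MIP} applies. We use the same source of hardness, together with the game graph of Man\v{c}inska, Roberson and Varvitsiotis \cite{MRV}.

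Our main result is that no computable formula, valid for every number of antennas, can replace the one in \cite{DSS}. One transmitter, two receivers and a single message suffice for this. The mechanism is as follows. A stronger receiver can detect the structure of the other user's dirty paper codebook, and this structure reveals the state. To hide it, the encoder must spend message bits that the stronger receiver does not see. When such bits are scarce, DPC is possible only on a subspace of the block, and the best subspace solves a quadratic problem over projections of unbounded size. Most of the work lies in the converse, which must cover arbitrary nonlinear codes.

\section{Notations and Problem Formulation}

Logarithms are natural. A block of $n$ vectors in $\R^d$ is regarded as one vector in $\R^d\otimes\R^n$, on which a $d\times d$ matrix $A$ acts as $A\otimes I_n$. For random vectors of this kind we write
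\[
\langle\bv V,\bv V'\rangle=\tfrac1n\E[\bv V^T\bv V'],\qquad \|\bv V\|_A^2=\langle\bv V,A\bv V\rangle,\qquad \|\bv V\|=\|\bv V\|_I,\qquad \mmse(\bv V|\rv U)=\|\bv V-\E[\bv V|\rv U]\|^2 .
\]
For a possibly random matrix $A$ on $\R^n$ or on $\R^d\otimes\R^n$, let
\[
\tau(A)=\tfrac1n\E\tr A,\qquad \|A\|^2=\tau(A^TA),\qquad \|A\|_1=\tau\big((A^TA)^{1/2}\big).
\]
The $n\times n$ blocks of $A$ are denoted by $A_{ij}$, and $\bar A$ is the $d\times d$ matrix with entries $\tau(A_{ij})$. The operator norm is $\|\cdot\|_\op$, and $[A,A']=AA'-A'A$. Projections are real and orthogonal.

The channel of \cite{DSS} has $t$ antennas and outputs
\begin{equation}
\bv Y_k=\bv X+\bv S_k+\bv Z_k,\qquad k=1,2 .
\end{equation}
The states $\bv S_k\sim\mathcal N(0,K_{\bv S_k})$ and the noises $\bv Z_k\sim\mathcal N(0,K_{\bv Z_k})$ are independent of each other and over time, with $K_{\bv S_k}\succeq0$ and $K_{\bv Z_k}\succ0$. The messages $\rv M_1,\rv M_2$ are independent and uniform, with rates $R_1,R_2$. The encoder maps $(\rv M_1,\rv M_2,\bv S_1^n,\bv S_2^n)$ to an input satisfying $\frac1n\sum_i\bv X_i\bv X_i^T\preceq K$, and receiver $k$ decodes $\rv M_k$. Our results hold both for deterministic and for randomized encoders.

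\begin{definition}
The quadruple $(R_1,R_2,E_1,E_2)$ is achievable if there are codes of these rates with vanishing error probability and $\limsup_n\frac1nI(\bv S_1^n,\bv S_2^n;\bv Y_k^n)\le E_k$ for $k=1,2$. The rate--leakage region $\mathcal R$ is the closure of the set of achievable quadruples.
\end{definition}

\begin{definition}
The zero-leakage capacity $C_0$ is the largest $R_2$ among the points of $\mathcal R$ with $E_1=0$.
\end{definition}

The leakage rate to receiver 2 never exceeds $E_{\max}=\frac12\log(|2K+2K_{\bv S_2}+K_{\bv Z_2}|/|K_{\bv Z_2}|)$, so a constraint with $E_2\ge E_{\max}$ is void.

\section{Preliminaries}

We use three facts about Gaussian channels. In them, $\bv Z$ is standard Gaussian and independent of all other variables.

\begin{lemma}\label{lem:facts}
Let $\bv V,\bv V'$ have finite second moments, and let $\rv U$ be arbitrary.
\begin{itemize}
\item[(a)] (\cite{GSV,PV}) Along a smooth path of matrices $B_u\succ0$, the derivative of $\frac1nI(\bv V;B_u^{1/2}\bv V+\bv Z|\rv U)$ is $\frac12\tau(\dot B_u\mathcal E_u)$. Here $\mathcal E_u$ is the error covariance of the conditional mean of $\bv V$ given $\rv U$ and the output. In particular, this information is concave in $s$ along $B=sI$.
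\item[(b)] If $\Xi\sim\mathcal N(0,\Sigma\otimes I_n)$, then $\frac1nI(\Xi;\rv U)\ge\frac12\|\E[\Xi|\rv U]\|^2_{\Sigma^{-1}}$.
\item[(c)] (cf.\ \cite{PW}) $\frac1n\big|I(\bv V;B^{1/2}\bv V+\bv Z|\rv U)-I(\bv V';B^{1/2}\bv V'+\bv Z|\rv U)\big|\le\sqrt{\tr B}\,\|\bv V-\bv V'\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (b) is the Gaussian maximum entropy bound followed by $\log x\le x-1$. For (c), add white noise of variance $w$ to $\bv V+B^{-1/2}\bv Z$. This lowers the information by at most $nw\tr B/2$. The new output is the sum of $\bv V'+B^{-1/2}\bv Z$ and of $\bv V-\bv V'$ plus the added noise. The second summand carries at most $n\|\bv V-\bv V'\|^2/(2w)$ nats. Optimize over $w$ and use symmetry.
\end{proof}

We need $\mathrm{MIP}^*=\mathrm{RE}$ in the following form.

\begin{lemma}[\cite{MIP}; see {\cite[Section 4]{Wyd}} for the passage to real matrices]\label{lem:mip}
From a Turing machine one can compute a graph on $\{1,\dots,d\}$, and a partition of its vertices into cliques $\mathcal C_1,\dots,\mathcal C_q$, with the following properties.
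\begin{itemize}
\item If the machine halts, there are projections $P_1,\dots,P_d$ on some $\R^m$ with $\sum_{i\in\mathcal C_x}P_i=I$ for all $x$ and $P_iP_j=0$ on all edges.
\item Otherwise, in every dimension, all matrices $A_i\succeq0$ with $\sum_{i\in\mathcal C_x}A_i=I$ for all $x$ satisfy $\sum\tau(A_iA_j)\ge\frac12$. The sum is over the edges between different cliques.
\end{itemize}
\end{lemma}

The cliques are the questions of the two players, the vertices are the answers, and the remaining edges are the losing pairs. The second assertion is soundness for strategies that use a maximally entangled state.

Let $L=\diag(1,\dots,d)$. For a symmetric $d\times d$ matrix $\Lambda$ and a symmetric matrix $P$ on $\R^d\otimes\R^m$, define
\begin{equation}
\Phi(P)=\tfrac12\|[L,P]\|^2+\tau(\Lambda P)=\sum_{i<j}(i-j)^2\|P_{ij}\|^2+\tau(\Lambda P).
\end{equation}
Let $\Phi^*(\Lambda)$ be the infimum of $\Phi(P)$ over all $m$ and all projections $P$. Taking $P=0$ shows that $\Phi^*(\Lambda)\le0$.

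\begin{lemma}\label{lem:matrix}
No algorithm, given $d$, a rational $\Lambda$ and a rational $x$, halts exactly when $\Phi^*(\Lambda)>x$.
\end{lemma}

Lemma \ref{lem:matrix} is deduced from Lemma \ref{lem:mip} in Appendix \ref{app:matrix}.

\section{MIMO Gaussian Broadcast Channel}

A channel is called rational if its five matrices have rational entries. The number of antennas is part of its description.

\begin{theorem}\label{thm:main}
No algorithm, given a rational channel and a rational number $R$, halts exactly when $C_0<R$. This remains true if $R_1=0$ is imposed in the definition of $C_0$. It also remains true for channels in which $K$ is a multiple of the identity, $K_{\bv S_1}=0$, the noise covariances are diagonal, and receiver 1 has the smaller noise variance on all antennas but one.
\end{theorem}

\begin{corollary}\label{cor:main}
No algorithm performs any one of the following tasks for all rational channels:
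\begin{itemize}
\item[(i)] approximating $C_0$ to a given accuracy;
\item[(ii)] approximating $\sup_{\mathcal R}(R_2-\nu E_1)$ to a given accuracy, for a given integer $\nu\ge1$;
\item[(iii)] deciding whether a given rational point lies in $\mathcal R$;
\item[(iv)] approximating the distance from a given rational point to $\mathcal R$ to a given accuracy.
\end{itemize}
\end{corollary}

\begin{proof}
Each task would let us certify that $C_0<R$. This is clear for (i). The supremum in (ii) decreases to $C_0$ as $\nu\to\infty$, because $\mathcal R$ is closed and the rates are bounded. For (iii) and (iv), impose $R_1=0$ and take $K_{\bv S_1}=0$, $R\ge0$ and $E_2\ge E_{\max}$. Time sharing with the zero input shows that $C_0<R$ if and only if $(0,R,0,E_2)$ lies outside the closed set $\mathcal R$.
\end{proof}

A union of log-determinant regions over a compact, explicitly given set of matrices can be approximated by a grid search. Hence no such expression describes $\mathcal R$, even with time sharing and with a number of letters or layers that grows computably with $t$.

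The one exceptional antenna in Theorem \ref{thm:main} is necessary, as the next result shows.

\begin{theorem}\label{thm:degraded}
If $K_{\bv Z_1}\prec K_{\bv Z_2}$ and $K\succ K_{\bv S_1}$, then
\begin{equation}
C_0=\frac12\log\frac{|K+K_{\bv S_2}+K_{\bv Z_2}|}{|K_{\bv S_1}+K_{\bv S_2}+K_{\bv Z_2}|}.
\end{equation}
\end{theorem}

This rate is obtained by cancelling $\bv S_1$ and treating $\bv S_2-\bv S_1$ as noise, so DPC gains nothing. For example, take $t=1$, $K=K_{\bv Z_2}=2$ and $K_{\bv S_1}=K_{\bv S_2}=K_{\bv Z_1}=1$. Then $C_0=\frac12\log\frac54$. In contrast, \cite[Theorem 1]{DSS} with $\Sigma_{\bv X\bv S_1}=-1$ and $\Sigma_{\bv X\bv S_2}=K_{\bv X_1}=0$ gives $E_1=0$ and $R_2=\frac12\log\frac32$. Theorem \ref{thm:degraded} is proved in Appendix \ref{app:degraded}.

\section{Proof of Theorem \ref{thm:main}}

Fix a rational symmetric $d\times d$ matrix $\Lambda$. Choose rational numbers $\delta\in(0,\frac18]$ and $Q\in(0,1]$, and an integer $k\ge d+\sum_{i,j}|\Lambda_{ij}|$. Put
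\[
\varepsilon=1/k,\qquad \Delta=k\log(1+\delta/k)\in[\delta/2,\delta],\qquad \eta=\delta\varepsilon^2/2,\qquad p=k^3/\delta^2,
\]
\[
D=I+\varepsilon L,\qquad G=D+\eta\Lambda,\qquad B_u=e^{u\Delta D},\qquad B=B_1=\diag\big((1+\delta/k)^{k+i}\big)_{i=1}^d .
\]
Then $I\preceq D\preceq2I$, $\frac12I\preceq G\preceq3I$ and $I\prec B\preceq\sqrt2\,I$. For each integer $j$ with $2\le j\le2p|B|$, consider the rational channel with $t=d+1$ and
\begin{equation}\label{eq:channel}
K=pI,\qquad K_{\bv S_1}=0,\qquad K_{\bv S_2}=QG\oplus0,\qquad K_{\bv Z_1}=B^{-1}\oplus p^2,\qquad K_{\bv Z_2}=I\oplus(p^2/j).
\end{equation}
The last antenna gives receiver 2 a link of capacity $r=\frac12\log(1+j/p)$, which receiver 1 hardly sees. Define the normalized rate loss $\ell$ of this channel by
\begin{equation}\label{eq:loss}
C_0=r+\tfrac12\log|(p+1)I+QG|-\tfrac12Q\ell ,
\end{equation}
and let
\[
\Psi(\delta,k,Q)=\min_j\ \frac{\ell+2r/\Delta-\tr D}{\eta}.
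\]

\begin{proposition}\label{prop:main}
There is an absolute integer constant $c$ such that, for all admissible parameters,
\begin{align}
\liminf_{k\to\infty}\ \liminf_{Q\to0}\ \Psi(\delta,k,Q)&\ge\Phi^*(\Lambda)-2d^3\delta,\label{eq:converse}\\
\Psi(\delta,k,Q)&\le\Phi^*(\Lambda)+cd^4/k.\label{eq:direct}
\end{align}
\end{proposition}

Theorem \ref{thm:main} follows from this proposition. By \eqref{eq:converse} and \eqref{eq:direct}, we have $\Phi^*(\Lambda)>x$ if and only if $\Psi(\delta,k,Q)>x+cd^4/k$ for some $(\delta,k,Q)$. For each triple, this is a finite list of statements that $C_0$ is below a computable number. Each such statement is witnessed by a rational $R$ lying strictly between the two. An algorithm as in Theorem \ref{thm:main}, run in parallel over all triples and all $R$, would thus contradict Lemma \ref{lem:matrix}. The converse below allows any $R_1$ and randomized encoders. The direct part uses $R_1=0$ and deterministic encoders.

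\subsection{Proof of the converse part of Proposition \ref{prop:main}}\label{sec:converse}

Since $\Phi^*(\Lambda)\le0$, we need only consider channels with
\begin{equation}\label{eq:assume}
\ell+2r/\Delta\le\tr D .
\end{equation}
In particular $\ell\le2d$. Take codes with $R_2\to C_0$, vanishing error probability and leakage $o(n)$ to receiver 1. Write $\rv M=\rv M_2$. Let $\bv X,\bv S,\bv W,\bv Y\in\R^d\otimes\R^n$ be the restrictions of the input, $\bv S_2^n$, $\bv Y_1^n$ and $\bv Y_2^n$ to the first $d$ antennas. Then $I(\bv S;\bv W)=o(n)$. Set
\[
\bv T=\bv X+\bv S,\qquad g(s)=\tfrac1nI(\bv T;\sqrt s\,\bv T+\bv Z|\rv M),\qquad \bv Y^u=B_u^{1/2}\bv T+\bv Z,
\]
where $\bv Z$ is independent standard Gaussian noise. The function $g$ is concave and $g(0)=0$. Until $k$ is varied, $o(1)$ denotes a term that vanishes when first $n\to\infty$ and then $Q\to0$. Constants in $O(\cdot)$ depend only on $\Lambda$ and $\delta$.

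\emph{The rate constraint.} By Fano's inequality,
\begin{equation}\label{eq:fano}
nR_2\le I(\rv M;\bv Y)+nr+o(n)=I(\bv T;\bv Y)-ng(1)+nr+o(n).
\end{equation}
Lemma \ref{lem:facts}(b) gives $\|\E[\bv S|\bv W]\|\to0$ as $n\to\infty$. The time-averaged cross-covariance of $\bv X$ and $\bv S$ equals that of $\bv W$ and $\bv S$, so it tends to zero. Hence $I(\bv T;\bv Y)\le\frac n2\log|(p+1)I+QG|+o(n)$, and \eqref{eq:loss} yields
\begin{equation}\label{eq:g}
g(1)\le\tfrac12Q(\ell+o(1)).
\end{equation}

\emph{The masking constraint.} We have $I(\bv X;\bv W)\le I(\bv S;\bv W)+nR_2+I(\bv X;\bv W|\rv M,\bv S)$. The last term equals $I(\bv T;\bv Y^1|\rv M,\bv S)$, which is at most $ng(2)\le2ng(1)$. By Lemma \ref{lem:facts}(c), $I(\bv T;\bv Y^1)\le I(\bv X;\bv W)+nO(\sqrt Q)$. Together with \eqref{eq:fano} and \eqref{eq:g}, this gives
\begin{equation}\label{eq:key0}
\tfrac1n\big(I(\bv T;\bv Y^1)-I(\bv T;\bv Y^0)\big)\le r+o(1).
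\end{equation}

\emph{A matrix attached to the code.} Let $\phi_u=\E[\bv Z|\bv Y^u]$. This is minus the gradient of the log-density of $\bv Y^u$. Given $\bv T$, expand it in Hermite polynomials of $\bv Z$:
\begin{equation}\label{eq:hermite}
\phi_u=a_u+H_u\bv Z+b_u,\qquad a_u=\E[\phi_u|\bv T],\qquad H_u=\E[\phi_u\bv Z^T|\bv T],
\end{equation}
where $b_u$ collects the terms of degree at least two. Gaussian integration by parts gives $H_u=\E[\nabla\phi_u|\bv T]$, so $H_u$ is symmetric. Since $\E[\phi_u\bv Z^T]=\E[\phi_u\phi_u^T]\preceq I$, orthogonality gives
\begin{equation}\label{eq:parseval}
\E[H_u-H_u^2]=\E[a_ua_u^T]+\E[b_ub_u^T],\qquad \sigma_u:=\tau(H_u-H_u^2)=\|a_u\|^2+\|b_u\|^2,
\end{equation}
and $\|H_u\|^2\le\tau(H_u)\le d$. The error covariance of $B_u^{1/2}\bv T$ given $\bv Y^u$ is $I-\E H_u$. By Lemma \ref{lem:facts}(a), inequality \eqref{eq:key0} therefore reads
\begin{equation}\label{eq:key}
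\int_0^1\tau(DH_u)\,du\ge\tr D-2r/\Delta-o(1).
\end{equation}

The next two lemmas are proved in Section \ref{sec:extremal}.

\begin{lemma}[Extremal inequality]\label{lem:extremal}
Let $G_u=B_u^{-1/2}GB_u^{-1/2}$. For the codes above there are $e_u\ge0$ with $\int_0^1e_u\,du=o(1)$ such that, for $0<u<1$,
\begin{equation}\label{eq:extremal}
\ell\ge2\tau(B_u^{1/2}GB_u^{-1/2}H_u)-\tau(G_uH_uB_uH_u)-\|a_u\|_{G_u}^2-\tfrac12\|b_u\|_{G_u}^2-e_u .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:rigid}
Consider a sequence of square-integrable random vectors $\bv V\in\R^d\otimes\R^n$, with $d$ fixed. Put $\phi=\E[\bv Z|\bv V+\bv Z]$ and $H=\E[\phi\bv Z^T|\bv V]$, and suppose that $\tau(H-H^2)\to0$. Let $v$ stay in a compact subset of $(0,1)$, and let $\mathcal E$ be the error covariance of $\bv V$ given $\bv V+\sqrt v\,\bv Z$. Then $\bar{\mathcal E}\preceq v(I-\bar H)+o(1)I$ along the sequence. If moreover $\tau(\mathcal E)\ge v\,\tau(I-H)-o(1)$, then there are random projections $P$ with $\|H-P\|\to0$.
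\end{lemma}

\emph{Evaluation of \eqref{eq:extremal}.} Apart from $e_u$, its right side is linear in $G=D+\eta\Lambda$. Since $B_u=e^{u\Delta}(I+O(\varepsilon))$, identity \eqref{eq:parseval} shows that $\eta\Lambda$ contributes $\eta\,[\tau(\Lambda H_u)+O(\sigma_u+\varepsilon)]$. The matrix $D$ commutes with $B_u$, so by \eqref{eq:parseval} it contributes
\[
\tau(DH_u)+\big[\tau(DH_u^2)-\tau(DB_u^{-1}H_uB_uH_u)\big]+\|a_u\|^2_{D(I-B_u^{-1})}+\|b_u\|^2_{D(I-B_u^{-1}/2)} .
\]
The last two terms add up to at least $u\Delta\sigma_u/2$. In the bracket, take $i>j$ and put $x=u\Delta\varepsilon(i-j)\le\delta$. The total coefficient of $\|(H_u)_{ij}\|^2$ is
\[
(D_{ii}-D_{jj})(1-e^{-x})-D_{jj}(e^x+e^{-x}-2)\ \ge\ (1-3\delta)\,u\Delta\varepsilon^2(i-j)^2 .
\]
Using $\Delta=\delta(1+O(\varepsilon))$ and $\|[L,H_u]\|^2\le d^3$, we obtain
\begin{equation}\label{eq:pointwise}
\ell-\tau(DH_u)\ge\tfrac12u\Delta\sigma_u+\eta\Big[(1-3\delta)\,u\,\|[L,H_u]\|^2+\tau(\Lambda H_u)-O(\sigma_u+\varepsilon)\Big]-e_u .
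\end{equation}

\emph{Passage to the limit.} Suppose that \eqref{eq:converse} fails. Then there is a sequence $k\to\infty$ such that, for each $k$, we have $\Psi<\Phi^*(\Lambda)-2d^3\delta$ for arbitrarily small $Q$. Take the minimizing $j$, so that \eqref{eq:assume} holds. Choose $Q$ and then $n$ so that $\int e_u\,du$ and the error term in \eqref{eq:key} are at most $\eta/k$. From now on, limits are taken along this sequence.

By \eqref{eq:key}, the left side of \eqref{eq:pointwise} has integral at most $\eta(\Psi+1/k)\le\eta/k$. Its right side is at least $\frac12u\Delta\sigma_u-O(\eta)-e_u$. Hence $\int u\sigma_u\,du\to0$ and $\int|\ell-\tau(DH_u)|\,du\to0$. Along a subsequence,
\begin{equation}\label{eq:ae}
\sigma_u\to0\quad\text{and}\quad\tau(H_u)-\ell\to0\qquad\text{for almost every }u .
\end{equation}

Let $u<u'$ be two such points. Apply Lemma \ref{lem:rigid} with $\bv V=B_u^{1/2}\bv T$ and $v=e^{-(u'-u)\Delta}$. Since $B_u/v\preceq B_{u'}$ and $B_uB_{u'}^{-1}=v(I+O(\varepsilon))$, we have
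\[
v(I-\bar H_{u'})-O(\varepsilon)I\ \preceq\ \bar{\mathcal E}\ \preceq\ v(I-\bar H_u)+o(1)I .
\]
By \eqref{eq:ae}, the traces of the two ends differ by $o(1)$. Therefore $\bar H_u-\bar H_{u'}\to0$, and the second hypothesis of the lemma holds. So $H_u$ is within $o(1)$ of a random projection, and $\Phi(H_u)\ge\Phi^*(\Lambda)-o(1)$ for almost every $u$. Also, $\int_0^1(1-2u)\tau(\Lambda H_u)\,du\to0$ by bounded convergence. Integrating \eqref{eq:pointwise} and dividing by $\eta$ now gives
\[
\Psi\ge\int_0^12u\,\Phi(H_u)\,du-\tfrac32d^3\delta-o(1)\ge\Phi^*(\Lambda)-\tfrac32d^3\delta-o(1).
\]
This contradiction proves \eqref{eq:converse}.

\subsection{Proof of the direct part of Proposition \ref{prop:main}}

We superimpose a layer that treats the state as noise and a DPC layer. The following lemma is proved in Appendix \ref{app:code}.

\begin{lemma}\label{lem:code}
Let $K\succ0$ and $K_{\bv S_1}=0$. Over $m$ channel uses, let $\bv X_a,\bv X_b$ be zero-mean Gaussian vectors, independent of each other, of the states and of the noises, whose covariances add up to $K\otimes I_m$. If
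\begin{equation}\label{eq:hide}
I(\bv X_b;\bv X_b+\bv Z_2)>I(\bv X_b;\bv X_b+\bv Z_1),
\end{equation}
then $mC_0\ge I(\bv X_a;\bv X_a+\bv X_b+\bv S_2+\bv Z_2)+I(\bv X_b;\bv X_b+\bv Z_2)$, with $R_1=0$ and deterministic encoders.
\end{lemma}

Let $H$ be any projection on $\R^d\otimes\R^m$, and let $P=I-H$. Give $\bv X_a$ the covariance $pH\oplus0$ and $\bv X_b$ the covariance $pP\oplus pI_m$. Put $f=\frac1m\log|H+PBP|$, so that $0\le f\le\log|B|$. As $j$ increases, $2r$ grows in steps of at most $1/p$. We can thus choose an admissible $j$ with
\[
f+1/p<2r\le f+2/p .
\]
Each eigenvalue $\mu\ge1$ of $PBP$ on the range of $P$ satisfies $(1+p\mu)/(1+p)\le\mu$. Hence
\[
\log|I+pPBP|+m\log(1+1/p)<\log|I+pP|+2mr,
\]
which is \eqref{eq:hide}. Lemma \ref{lem:code} gives
\[
C_0\ge r+\tfrac12\log|(p+1)I+QG|-\tfrac1{2m}\log|I+QG(I+pP)^{-1}| .
\]
Consequently $\ell\le\tau(G(I+pP)^{-1})\le\tau(DH)+\eta\,\tau(\Lambda H)+3d/p$.

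To bound $f$, write $B=e^\Delta e^{\Delta\varepsilon L}$ and $A=P(e^{\Delta\varepsilon L}-I)P\succeq0$. Then $f\le\Delta\tau(P)+\tau(A-A^2/2+A^3/3)$. Since $\tau(L^2P)-\tau(LPLP)=\frac12\|[L,H]\|^2$, expanding the exponential gives
\[
f\le\Delta\,\tau(DP)+\tfrac14\Delta^2\varepsilon^2\|[L,H]\|^2+c'd^4\Delta^3\varepsilon^3
\]
with an absolute constant $c'$. Finally, $\tau(DH)+\tau(DP)=\tr D$ and $\delta/2\le\Delta\le\delta$. Therefore
\[
\frac{\ell+2r/\Delta-\tr D}{\eta}\le\Phi(H)+\frac1\eta\Big(\frac{3d}p+\frac2{p\Delta}+c'd^4\Delta^2\varepsilon^3\Big)\le\Phi(H)+\frac{cd^4}k .
\]
Taking the infimum over $H$ proves \eqref{eq:direct}.

\section{An Extremal Inequality}\label{sec:extremal}

\subsection{Proof of Lemma \ref{lem:extremal}}

We keep the notation of Section \ref{sec:converse}. Each newly introduced noise vector is independent of the earlier ones, and is standard Gaussian unless stated otherwise. Let $\rv U=(\rv M,\,Q^{1/4}\bv T+\bv Z_0)$. By concavity and \eqref{eq:g},
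\begin{equation}\label{eq:TU}
\mmse(\bv T|\rv U)=2g'(\sqrt Q)\le2g(1)/\sqrt Q=o(1).
\end{equation}

\emph{Step I: masking determines the estimate of the state.} Let $\xi=(QG)^{-1}\bv S$. We claim that, for $0<u<1$,
\begin{equation}\label{eq:score}
\big\|\E[\xi|\bv Y^u]-B_u^{1/2}\phi_u\big\|\to0\qquad\text{as }n\to\infty .
\end{equation}
Realize $B_u^{-1/2}\bv Y^u$ as $\bv W+\bv S+\bv N$, where $\bv N$ is Gaussian with covariance $\Sigma=B_u^{-1}-B^{-1}\succ0$. The Gaussian vector $\Xi=\xi-\Sigma^{-1}\bv N$ is independent of $\bv S+\bv N$. Hence
\[
I(\Xi;\bv Y^u)\le I(\Xi;\bv W|\bv S+\bv N)\le I(\bv S,\bv N;\bv W)=I(\bv S;\bv W)=o(n).
\]
By Lemma \ref{lem:facts}(b), $\|\E[\Xi|\bv Y^u]\|\to0$. Regressing $\bv N$ on the total noise $B_u^{-1/2}\bv Z$ gives $\E[\Sigma^{-1}\bv N|\bv Y^u]=B_u^{1/2}\phi_u$, and \eqref{eq:score} follows. For fixed $Q$ the norm in \eqref{eq:score} is bounded uniformly in $u$ and $n$, so its integral over $u$ also tends to zero.

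\emph{Step II: $a_u$ is almost a function of $\rv U$.} We claim that
\begin{equation}\label{eq:stable}
\int_0^1\mmse(a_u|\rv U)\,du=o(1).
\end{equation}
For $u\ge0$, let $F_u$ be the conditional mean estimator of $\bv T$ from $\bv T+B_u^{-1/2}\bv Z$, and let $\mu(u)\in[0,d]$ be its mean square error. The function $\mu$ is nonincreasing. Let $\bv T'$ be a conditionally independent copy of $\bv T$ given $\rv U$, so that $\|\bv T-\bv T'\|=o(1)$ by \eqref{eq:TU}. Fix $w>0$ and define
\[
\bv Y'=\bv T'+B_{u+w}^{-1/2}\bv Z',\qquad \Gamma=\bv T-\bv T'+(B_u^{-1}-B_{u+w}^{-1})^{1/2}\bv Z'',\qquad \bv Y''=\sqrt{w\Delta}\,\bv T'+\bv Z''' .
\]
Uniformly in $u\in[0,1]$, we have $\frac1nI(\bv T';\Gamma|\bv Y')\le\frac1nI(\bv T-\bv T';\Gamma)=o(1)$. Also $B_{u+w}+w\Delta I\preceq B_{u+2w}$. Lemma \ref{lem:facts}(a) and the chain rule give
\[
\tfrac{w\Delta}2\mmse(\bv T'|\bv Y',\Gamma)\ge\tfrac1nI(\bv T';\bv Y''|\bv Y',\Gamma)\ge\tfrac1nI(\bv T';\bv Y''|\bv Y')-o(1)\ge\tfrac{w\Delta}2\mu(u+2w)-o(1).
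\]

Now $\bv Y'+\Gamma$ is $\bv T$ plus independent noise of covariance $B_u^{-1}$. Thus $F_u(\bv Y'+\Gamma)$ and $F_{u+w}(\bv Y')$ are two estimators of $\bv T'$ from $(\bv Y',\Gamma)$, each with error at most $\mu(u)+o(1)$. Comparing each with $\E[\bv T'|\bv Y',\Gamma]$ by the Pythagorean identity yields
\[
\|F_u(\bv Y'+\Gamma)-F_{u+w}(\bv Y')\|^2\le4\big(\mu(u)-\mu(u+2w)\big)+o(1).
\]
Average over $\bv Z'$ and $\bv Z''$. The first estimator becomes $\bv T-B_u^{-1/2}a_u$, and the second becomes a function of $\bv T'$. Since $\bv T$ and $\bv T'$ are independent given $\rv U$, the same upper bound holds for $\mmse(\bv T-B_u^{-1/2}a_u|\rv U)$. Its integral over $u\in[0,1]$ is at most $8wd+o(1)$. As $w$ is arbitrary, \eqref{eq:TU} gives \eqref{eq:stable}.

\emph{Step III: a test vector.} Let $\bv Y^*=2\bv T+\bv Z^*$, $\xi_0=\E[\xi|\rv U]$ and $\xi_1=\E[\xi|\rv U,\bv Y^*]$. Since $\rv M$ is independent of $\bv S$, Lemma \ref{lem:facts}(b) gives
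\[
g(\sqrt Q)\ge\tfrac12Q\|\xi_0\|_G^2,\qquad g(4+\sqrt Q)\ge\tfrac12Q\|\xi_1\|_G^2 .
\]
By concavity, $\frac34g(\sqrt Q)+\frac14g(4+\sqrt Q)\le(1+\sqrt Q)\,g(1)$. Also $\|\xi_1\|_G^2=\|\xi_0\|_G^2+\|\xi_1-\xi_0\|_G^2$. Hence \eqref{eq:g} implies
\[
\ell+o(1)\ge\|\xi_0\|_G^2+\tfrac14\|\xi_1-\xi_0\|_G^2 .
\]
Let $\chi$ be a function of $\bv Y^*$, and let $\chi_0=\E[\chi|\rv U]$. Then $\langle\xi,G\chi\rangle=\langle\xi_0,G\chi_0\rangle+\langle\xi_1-\xi_0,G(\chi-\chi_0)\rangle$. Completing two squares gives
\begin{equation}\label{eq:dual}
\ell+o(1)\ge2\langle\xi,G\chi\rangle-\|\chi_0\|_G^2-4\|\chi-\chi_0\|_G^2 .
\end{equation}

Put $C=B_u^{1/2}/2$ and realize $\bv Y^u$ as $C\bv Y^*+(I-C^2)^{1/2}\tilde{\bv Z}$. Choose $\chi=B_u^{-1/2}\E[\phi_u|\bv Y^*]$, where the conditional expectation is an average over $\tilde{\bv Z}$. By Step I, up to an error whose integral over $u$ vanishes,
\[
\langle\xi,G\chi\rangle=\langle\xi,GB_u^{-1/2}\phi_u\rangle=\tau(B_u^{1/2}GB_u^{-1/2}H_u).
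\]
Averaging \eqref{eq:hermite} over $\tilde{\bv Z}$ gives $B_u^{1/2}\chi=a_u+H_uC\bv Z^*+b^*$. This averaging preserves the Hermite degree, and has norm at most $\|C\|_\op^i$ in degree $i$ \cite[Chapter 4]{Janson}. Thus $\|b^*\|^2_{G_u}\le\|C\|_\op^4\|b_u\|^2_{G_u}\le\frac18\|b_u\|^2_{G_u}$. Moreover $\chi_0=B_u^{-1/2}\E[a_u|\rv U]$. By orthogonality,
\[
\|\chi_0\|_G^2\le\|a_u\|^2_{G_u},\qquad 4\|\chi-\chi_0\|_G^2\le12\mmse(a_u|\rv U)+\tau(G_uH_uB_uH_u)+\tfrac12\|b_u\|^2_{G_u}.
\]
Substituting into \eqref{eq:dual} and using \eqref{eq:stable} proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:rigid}}

As in \eqref{eq:parseval}, $H$ is symmetric, $\|H\|^2\le d$ and $\|\phi-H\bv Z\|^2=\tau(H-H^2)\to0$. Write $\bv Z=\bv N_1+\bv N_2+\bv N_3$, with independent white Gaussian parts of variances $v$, $v'$ and $v'$, where $v'=(1-v)/2$. Let $\bv V_1=\bv V+\bv N_1$ and $\bv V_2=\bv V_1+\bv N_2$. Averaging $\phi$ over the remaining noise gives, up to errors that vanish in norm,
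\[
\psi_1:=\E[\phi|\bv V_1]=H\bv N_1,\qquad \psi_2:=\E[\phi|\bv V_2]=H(\bv N_1+\bv N_2).
\]
Let $\hat H=\E[\phi\bv N_3^T|\bv V_2]/v'$. By Bessel's inequality, $\|\hat H-H\|^2\le\|\phi-H\bv Z\|^2/v'\to0$.

Put $\alpha=v/(v+v')$. The vector $\bv N_4=\bv N_1-\alpha(\bv N_1+\bv N_2)$ has variance $\alpha v'$ and is independent of $(\bv V,\bv V_2)$. Fix $\theta\ge0$, and let $\Pi$ be a matrix function of $\bv V_2$ with $\|\Pi\|_\op\le1$. Consider the estimator
\[
\bv V_1-\psi_1-\theta\,\Pi(\psi_1-\alpha\psi_2)
\]
of $\bv V$. Its error is $(I-H)\bv N_1-\theta\,\Pi H\bv N_4$, up to a term that vanishes in norm. Since $\bv V_2$ is a degraded version of $\bv V_1$, the second moment matrix of this error dominates $\mathcal E$.

Taking $\theta=0$ proves the first assertion, because $\E[H-H^2]$ is positive semidefinite and $\tau(H-H^2)\to0$. For $\theta>0$ we get
\[
\tau(\mathcal E)\le v\,\tau(I-H)-\alpha v'\big[2\theta\,\tau(\Pi(H-H^2))-\theta^2d\big]+o(1).
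\]
Choose $\Pi$ from the polar decomposition of $\hat H-\hat H^2$, so that $\tau(\Pi(\hat H-\hat H^2))=\|\hat H-\hat H^2\|_1$. By the Cauchy--Schwarz inequality, $\|(\hat H-\hat H^2)-(H-H^2)\|_1\to0$. The second hypothesis now gives $\|H-H^2\|_1\le\theta d/2+o(1)$ for every $\theta>0$.

Let $P$ be obtained by rounding the eigenvalues of $H$ to $\{0,1\}$. For real $\lambda$ we have $\min(|\lambda|,|1-\lambda|)^2\le|\lambda-\lambda^2|$. Hence $\|H-P\|^2\le\|H-H^2\|_1\to0$. \qed

\section{Conclusions}

A masking constraint at one receiver turns the two-user private-message MIMO Gaussian BC, whose capacity region is known, into a channel whose achievable region no algorithm can approximate. The zero-leakage capacity has a closed form when the masked receiver is strictly stronger and its state can be cancelled. A single antenna on which that receiver is weaker suffices for uncomputability.

The theorem excludes one algorithm for all numbers of antennas. It does not exhibit an individual channel for which $C_0$ is a noncomputable number. Nor does it decide computability for a fixed number of antennas, or determine the full scalar region.

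\appendices

\section{Proof of Lemma \ref{lem:matrix}}\label{app:matrix}

Take the graph of Lemma \ref{lem:mip}. For symmetric matrices $0\preceq P_i\preceq I$ of any common size, let $T_x=\sum_{i\in\mathcal C_x}P_i$ and
\[
F=q-\sum_i\tau(P_i)+2\sum_{\text{edges}}\tau(P_iP_j)=\sum_x\|I-T_x\|^2+\sum_i\tau(P_i-P_i^2)+2\sum\nolimits'\tau(P_iP_j),
\]
where $\sum'$ runs over the edges between different cliques. Every term on the right is nonnegative. Let $\omega$ be the infimum of $F$.

If the machine does not halt, then $\omega>0$. Indeed, suppose that $F\to0$. Put $C_x=\max(T_x,1)^{-1/2}$ and $A_i=C_xP_iC_x$ for $i\in\mathcal C_x$, and add $I-\min(T_x,1)$ to one $A_i$ in each clique. Then the $A_i$ sum to $I$ on each clique, and $\|A_i-P_i\|\le3\|I-T_x\|\to0$. So $\sum'\tau(A_iA_j)\to0$, contrary to Lemma \ref{lem:mip}.

For rational $s\in(0,1]$, define $\Lambda^s$ by $\Lambda^s_{ii}=s^2(\deg i-1)$, by $\Lambda^s_{ij}=-s|i-j|$ on edges, and by zero elsewhere. For a projection $P$ with diagonal blocks $P_i$, put $\kappa_{ij}=\tau(P_i)+\tau(P_j)-2\tau(P_iP_j)$. Then
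\begin{equation}\label{eq:split}
\Phi(P)+qs^2=s^2F+\sum_{i<j}(i-j)^2\|P_{ij}\|^2+\sum_{\text{edges}}\big(s^2\kappa_{ij}-2s|i-j|\,\tau(P_{ij})\big).
\end{equation}

\emph{The machine halts.} Let $P_i^0$ be the projections of Lemma \ref{lem:mip} and $P^0=\bigoplus_iP_i^0$. Let $\Omega$ be the antisymmetric matrix with blocks $\Omega_{ij}=(P_j^0-P_i^0)/|i-j|$ on edges and zero elsewhere. Then $\|\Omega\|_\op\le d$. The projection $P=e^{s\Omega}P^0e^{-s\Omega}$ differs from $P^0+s[\Omega,P^0]$ by at most $2d^2s^2$ in operator norm.

The matrix $P^0+s[\Omega,P^0]$ has diagonal blocks $P_i^0$, blocks $s(P_i^0+P_j^0)/|i-j|$ on edges, and no other nonzero blocks. For these blocks the right side of \eqref{eq:split} is zero. The remainder changes $\Phi$ by at most $8d^3s^3+4d^6s^4$ for each pair $i<j$, and by at most $2d^4s^4$ in total on the diagonal. Thus
\begin{equation}\label{eq:halt}
\Phi^*(\Lambda^s)+qs^2\le8d^8s^3\qquad\text{for all }s .
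\end{equation}

\emph{The machine does not halt.} Here implied constants depend only on $d$. Let $P$ be a projection and $\rho^2=\sum_{i<j}\|P_{ij}\|^2$. We have $\Phi(P)\ge\rho^2-O(s\rho)-O(s^2)$. Since $\Phi^*(\Lambda^s)\le0$, we may assume that $\rho=O(s)$.

For $i\ne j$, consider the map $\mathcal LA=P_iA+AP_j-A$. It is self-adjoint for the trace inner product, with spectrum in $[-1,1]$. The equation $P^2=P$ gives
\[
\mathcal LP_{ij}=-\sum_{l\ne i,j}P_{il}P_{lj},\qquad \tau(P_i-P_i^2)=\sum_{l\ne i}\|P_{il}\|^2\le\rho^2 .
\]
Hence $\|\mathcal LP_{ij}\|_1\le\rho^2$. Also $\|\mathcal LI\|_\op\le1$, and
\[
\|(1-\mathcal L^2)I\|^2\le1-\|\mathcal LI\|^2\le\kappa_{ij}+2\rho^2 .
\]
Writing $I=(1-\mathcal L^2)I+\mathcal L^2I$, we conclude that $\tau(P_{ij})\le(\kappa_{ij}+2\rho^2)^{1/2}\|P_{ij}\|+\rho^2$. Completing the square on each edge in \eqref{eq:split} gives $\Phi(P)+qs^2\ge\omega s^2-O(s^3)$. So \eqref{eq:halt} fails for small $s$.

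The machine therefore runs forever if and only if $\Phi^*(\Lambda^s)>8d^8s^3-qs^2$ for some rational $s\in(0,1]$. An algorithm as in the lemma would enumerate the machines that do not halt, which is impossible. \qed

\section{Proof of Lemma \ref{lem:code}}\label{app:code}

We first pass from total variation to leakage. Let $\bv S$ denote all the states. Suppose that the input obeys the covariance constraint, and that the law of $(\bv S^n,\bv Y_1^n)$ is at total variation distance $\theta$ from a product law. We claim that
\begin{equation}\label{eq:tv}
I(\bv S^n;\bv Y_1^n)\le3+O(n\sqrt\theta).
\end{equation}
Couple the two laws maximally, and let $\rv J$ indicate disagreement. Conditioning on $\rv J$ changes a mutual information by at most $\log2$. On $\rv J=0$ the two pairs coincide, so this event contributes at most $\log2$. The density of $P_{\bv Y_1^n|\bv S^n}$ with respect to the law of $\bv Z_1^n$ is at most $e^{\rv G}$, where $\rv G=\frac12\sum_i\bv Y_{1i}^TK_{\bv Z_1}^{-1}\bv Y_{1i}$. Hence the event $\rv J=1$ contributes at most $\theta\log(1/\theta)+\E[\rv J\rv G]$. Since $\E\rv G^2=O(n^2)$, \eqref{eq:tv} follows.

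We use the likelihood encoder \cite{SCP} and the soft covering lemma \cite[Section VII]{Cuff}. The latter concerns a uniformly chosen word of an i.i.d.\ random codebook, sent through a memoryless channel. If the rate exceeds the mutual information of the channel, then the expected total variation between the output law and the i.i.d.\ output law tends to zero.

Treat $m$ channel uses as one letter, and scale $\bv X_a,\bv X_b$ down slightly so that \eqref{eq:hide} still holds. Let $\bv U=\bv X_b+A\bv S_2$, where $A=K_b(K_b+K_{\bv Z_2})^{-1}$ and $K_b$ is the covariance of $\bv X_b$. Costa's identity \cite{Costa} reads
\[
I(\bv U;\bv Y_2|\bv X_a)-I(\bv U;\bv S_2)=I(\bv X_b;\bv X_b+\bv Z_2).
\]
For small $\gamma>0$, draw i.i.d.\ codewords $x_a(m_a)$ and $u(m_b,l)$ of $N$ letters. The indices $m_a$, $m_b$ and $l$ have respective rates
\[
\big(I(\bv X_a;\bv Y_2)-\gamma\big)^+,\qquad I(\bv X_b;\bv X_b+\bv Z_2)-2\gamma,\qquad I(\bv U;\bv S_2)+\gamma .
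\]
The message is $(m_a,m_b)$. Given the state sequence $s$, the encoder draws $l$ with probability proportional to the likelihood of $s$ given $u(m_b,l)$. It sends $x_a(m_a)+u(m_b,l)-As$, or zero if this word violates the covariance constraint.

By soft covering, the resulting law is close in total variation to the ideal law in which $l$ is uniform and $s$ is generated from $u(m_b,l)$ through $P_{\bv S_2|\bv U}$. Under the ideal law, averaged over the codebooks, the transmitted variables are i.i.d.\ and the other codewords are independent of them. So the constraint holds with probability tending to one, and receiver 2 reliably decodes $m_a$ and then $(m_b,l)$.

For small $\gamma$, condition \eqref{eq:hide} says that the total rate of the second codebook exceeds
\[
I(\bv U;\bv S_2)+I(\bv X_b;\bv X_b+\bv Z_1)=I(\bv U;\bv S_2,\bv X_b+\bv Z_1).
\]
By soft covering again, the sequence of pairs $(\bv S_2,\bv X_b+\bv Z_1)$ is close to its i.i.d.\ law, under which the two components are independent. The word $x_a(m_a)$ is independent of both. By \eqref{eq:tv}, the expected leakage to receiver 1 is $o(N)$.

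It remains to remove the randomization. Fixing the encoder's random seed increases the average leakage by at most $H(\rv L|\rv M_2,\bv S^n)$, where $\rv L$ is the chosen index. Consider the indices $l$ whose information density with $s$ is at least $N(I(\bv U;\bv S_2)-\gamma)$. Under the ideal law, this list has expected size at most $1+e^{2\gamma N}$ and contains $\rv L$ with probability tending to one. By Markov's and Fano's inequalities, the above entropy is at most $3\gamma N+o(N)$ on average. Hence some choice of codebooks and seed has vanishing error probability and leakage at most $7\gamma N$.

Other block lengths are handled by padding with zeros. Let $\gamma\to0$, undo the scaling, and use that $\mathcal R$ is closed. \qed

\section{Proof of Theorem \ref{thm:degraded}}\label{app:degraded}

For the direct part, take a Gaussian codebook with covariance slightly below $K-K_{\bv S_1}$. Send the codeword minus $\bv S_1^n$, or zero if this violates the constraint. Receiver 2 treats $\bv S_2-\bv S_1$ as noise. The leakage to receiver 1 is $o(n)$ by \eqref{eq:tv}.

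The converse follows the idea behind the G\'acs--K\"orner theorem \cite{GK}. Write $\rv M=\rv M_2$, $\bv W=\bv Y_1^n$ and $\bv S=\bv S_2^n-\bv S_1^n$. Realize $\bv Y_2^n$ as $\bv W+\bv S+\bv N$, where $\bv N$ is independent Gaussian noise with covariance $K_{\bv Z_2}-K_{\bv Z_1}\succ0$. Masking and Fano's inequality give
\[
I(\rv M,\bv W;\bv S)\le H(\rv M|\bv W)+o(n)\le I(\rv M,\bv W;\bv S+\bv N)+o(n).
\]
Let $\bv S_0$ be $\bv S$ whitened on its support. For some $v>0$ that does not depend on $n$, the vector $\bv S+\bv N$ is a degraded version of $\bv S_0+\sqrt v\,\bv Z$. The conditional entropy power inequality then gives
\[
I(\rv M,\bv W;\bv S+\bv N)\le I(\rv M,\bv W;\bv S)/(1+v).
\]
Hence $I(\rv M,\bv W;\bv S)=o(n)$.

Talagrand's inequality \cite{Tal} states that the squared Wasserstein distance to a standard Gaussian law is at most twice the relative entropy. Applied conditionally on $(\rv M,\bv W)$, it yields $\tilde{\bv S}$, distributed as $\bv S$ and independent of $(\rv M,\bv W)$, with $\|\bv S-\tilde{\bv S}\|\to0$. Apply Lemma \ref{lem:facts}(c) to $\bv W+\bv S$ and $\bv W+\tilde{\bv S}$, with and without conditioning on $\rv M$. This gives
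\[
nR_2\le I(\rv M;\bv W+\tilde{\bv S}+\bv N)+o(n).
\]
The information on the right is that of a Gaussian channel with input $\bv X+\bv S_1$ and independent noise of covariance $K_{\bv S_1}+K_{\bv S_2}+K_{\bv Z_2}$. By Lemma \ref{lem:facts}(b), applied on the support of $\bv S_1$, the time-averaged cross-covariance of $\bv X+\bv S_1$ and $\bv S_1$ tends to zero. So this input has average second moment matrix at most $K-K_{\bv S_1}+o(1)I$. The capacity formula of the Gaussian channel completes the proof. \qed

\end{document}
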